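\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\bm{1}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Reflecting the Surplus: A Short Primal-Dual Analysis\\ for Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the logarithmic regret bound of Li, Sun and Ye for bandits with knapsacks (BwK), keeping their algorithm and their assumptions. The original proof determines the solution of the estimated linear program (LP) that the algorithm re-solves in each period. Ours uses only that this solution is feasible and optimistic, and it tracks one number: the dual value of the resources held in excess of the scarcest one. It needs no matrix perturbation, no warm start, and no lower bound on how often an arm is played. For $m$ arms, $d$ knapsacks, per-period budget $b$ and sub-optimality measure $\delta$, it gives regret $O\big((m+d)\log T/(b^3\delta^2)\big)$ for every horizon $T\ge2$. This implies the original bound and removes its two other LP parameters.
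\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a decision maker learns the values of several actions by trying them. \emph{Bandits with knapsacks} (BwK), formulated by \citet{bks}, adds limited resources that the actions consume. The worst-case regret of BwK is well understood \citep{bks,ad}. Regret that is logarithmic in the horizon on a fixed instance is harder to obtain. Besides finding the right arms, an algorithm has to mix them so that all the valuable resources run out at nearly the same time.

\citet{fj} proved logarithmic bounds that are exponential in the problem size. \citet{ss} treated instances with one optimal arm and one resource besides time. \citet{lsy} gave a two-phase algorithm for general non-degenerate instances. Their main result (Proposition 5 there) bounds its regret by
\begin{equation}\label{eq:lsy}
O\left(\Big(2+\frac1b\Big)^2\frac{md\log T}{b\delta^2}+\frac{d^4}{b^2\min\{\chi^2,\delta^2\}\min\{1,\sigma^2\}}\right),
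\end{equation}
with parameters that we recall in Sections \ref{sec:model} and \ref{sec:pd}. Most of their proof concerns the second phase, which repeatedly solves an estimated linear program (LP) with the remaining resources. They show that this LP keeps the true optimal basis almost to the end. That requires simultaneous control of an estimated inverse matrix, the play counts of the optimal arms, and every resource level.

We prove \eqref{eq:lsy} for the same algorithm without asking what the estimated LP's solution looks like. There are two main steps. First, a reflection argument in the \emph{true} LP shows that a resource vector can be fully converted into reward whenever it is close to balanced, and optimism keeps it so until about $\delta^{-4}\log T$ periods remain. Second, in the last $L$ periods the algorithm loses only about $\sqrt{L\log T}$ more, whether or not the balance persists. For $L\approx\delta^{-4}\log T$ this is $\delta^{-2}\log T$, as required. We compare the proofs after stating the regret bound.

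Several ingredients are borrowed. The algorithm, the measure $\delta$, the dual decomposition of the regret and the plan of the first-phase analysis are from \citet{lsy}; we prove everything that we use from that paper. Optimistic LPs and their rescaling are from \citet{ad}. Dividing remaining resources by remaining time to obtain a martingale is the standard tool for re-solving policies \citep{jk}. Our smoothed minimum is built on the potential of the Hedge algorithm \citep{fs}, whose weights \citet{bks} use to price resources.

\textbf{Other related literature:} \citet{kk} obtain logarithmic regret when resources can be replenished. \citet{jy} apply basis identification and re-solving to constrained Markov decision processes, and \citet{su} give a quantum version of the two-phase algorithm. \citet{xu} analyzes optimistic re-solving in a contextual model with known consumption.

\section{Model and Setup}\label{sec:model}

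We use the model of \citet{lsy}, with $m$ arms, $d$ resources and a known horizon $T\ge2$. In period $t$ the algorithm plays an arm $i_t$, then observes a reward $r_t\in[0,1]$ and a consumption $\bm C_t\in[0,1]^d$. The outcomes of arm $i$ are i.i.d.\ with unknown means $\mu_i$ and $\bm c_i$. Write $\bm\mu=(\mu_1,\dots,\mu_m)^\top$ and $\bm C=(\bm c_1,\dots,\bm c_m)$. Rewards are collected until the horizon ends or a play would exceed some capacity.

\begin{assumption}\label{ass:b}
The capacity vector is $\bm B=Tb\one$ with $0<b\le1$. Resource $1$ is time: each play consumes exactly $b$ of it. Arm $m$ is a null arm, with $\mu_m=0$ and $\bm c_m=(b,0,\dots,0)^\top$.
\end{assumption}

We write the underlying LP per period:
\begin{equation}\label{eq:lp}
v\coloneqq\max_{\bm x\in P}\bm\mu^\top\bm x,\qquad P\coloneqq\{\bm x\ge\bm0:\bm C\bm x\le b\one\}.
\end{equation}
The time constraint says $\one^\top\bm x\le1$, so $v\le1$. Let OPT be the expected reward of the best policy that knows the distributions, and let $\Reg$ be OPT minus the algorithm's expected reward. We use the standard bound $\mathrm{OPT}\le Tv$ \citep[Lemma 3.1]{bks}.

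Define the remaining resources and a stopping time by
\[
\bm B^{(t)}\coloneqq\bm B-\sum_{k\le t}\bm C_k,\qquad
\tau\coloneqq\min\Big\{t\ge0:\min_jB_j^{(t)}<1\Big\}.
\]
Since $B_1^{(t)}=b(T-t)$, we have $\tau\le T$. No capacity is exceeded in the first $\tau$ periods, and we count only their rewards. We write $\E_t$ for expectation given the first $t$ periods.

\section{Primal-dual Perspective on the Remaining Resources}\label{sec:pd}

Let $\bm x^*$ solve \eqref{eq:lp}. Let $\I^*$ be its support, $\J^*$ its set of binding constraints, and $\J'=[d]\setminus\J^*$. As in \citet{lsy}, we assume the following throughout.

\begin{assumption}\label{ass:lp}
The solution $\bm x^*$ is unique, and $|\I^*|=|\J^*|$.
\end{assumption}

Let $\bm y\ge\bm0$ be an optimal dual solution. Strong duality and complementary slackness give
\begin{equation}\label{eq:dual}
b\one^\top\bm y=v,\qquad \bm y^\top\bm c_i=\mu_i\ \ (i\in\I^*),\qquad y_j=0\ \ (j\in\J').
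\end{equation}
The sub-optimality measure compares $v$ with the values obtained by forbidding an arm or by charging for the slack of a constraint:
\begin{gather*}
v_i\coloneqq\max_{\bm x\in P,\ x_i=0}\bm\mu^\top\bm x,\qquad
\tilde v_j\coloneqq\max_{\bm x\in P}\big\{\bm\mu^\top\bm x+(\bm C\bm x)_j-b\big\},\\
\delta\coloneqq v-\max\big(\{v_i:i\in\I^*\}\cup\{\tilde v_j:j\in\J'\}\big).
\end{gather*}
The other parameters in \eqref{eq:lsy} are $\chi=\min_{i\in\I^*}x_i^*$ and the least singular value $\sigma$ of $\bm C_{\J^*,\I^*}$. We will not need them.

\begin{lemma}\label{lem:lp}
\begin{itemize}
\item[(a)] $1\in\J^*$, $m\notin\I^*$, and $\bm C_{\J^*,\I^*}$ is invertible. Also $0<\delta\le v$.
\item[(b)] If $\bm x\in P$ and $\bm\mu^\top\bm x>v-\delta$, then $x_i>0$ for $i\in\I^*$ and $(\bm C\bm x)_j<b$ for $j\in\J'$.
\item[(c)] $x_i^*\ge\delta$ for $i\in\I^*$, and $(\bm C\bm x^*)_j\le b-\delta$ for $j\in\J'$.
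\end{itemize}
\end{lemma}

\subsection{A Generic Regret Upper Bound}

A resource vector $\bm a\ge\bm0$ is the sum of a balanced part $M(\bm a)b\one$, where $M(\bm a)\coloneqq\min_ja_j/b$, and a nonnegative surplus. We call the dual value of the surplus the \emph{imbalance} of $\bm a$:
\[
z(\bm a)\coloneqq\bm y^\top\bm a-vM(\bm a).
\]

\begin{proposition}\label{prop:generic}
For any algorithm and any stopping time $\rho\le\tau$,
\[
\Reg\le\frac1b\,\E\big|\{t\le\rho:i_t\notin\I^*\}\big|+\E\,z(\bm B^{(\rho)})+\E\Big[vM(\bm B^{(\rho)})-\sum_{\rho<t\le\tau}r_t\Big].
\]
\end{proposition}

Thus we write off the surplus at time $\rho$. From then on, the algorithm only has to earn the value of the balanced part.

\subsection{Reflecting the Surplus}

Let $V(\bm a)$ be the reward that the optimal arms can extract from $\bm a$:
\[
V(\bm a)\coloneqq\max\{\bm\mu^\top\bm x:\ \bm C\bm x\le\bm a,\ \bm x\ge\bm0,\ x_i=0\text{ for }i\notin\I^*\}.
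\]
The feasible point $M(\bm a)\bm x^*$ and weak duality show that $vM(\bm a)\le V(\bm a)\le\bm y^\top\bm a$. The upper bound is attained when the imbalance is small relative to the remaining time $s$.

\begin{proposition}\label{prop:reflect}
Let $\bm a\ge\bm0$ and $a_1=bs>0$. If $z(\bm a)\le\delta^2s/2$, then $M(\bm a)\ge s/2$ and $V(\bm a)=\bm y^\top\bm a$.
\end{proposition}

We would like to move from $\bm x^*$ in the direction that consumes the surplus. The proof first moves in the opposite direction, where Lemma \ref{lem:lp}(b) keeps us in $P$ until a value of $\delta$ has been lost. Since $P$ is bounded, the direction vector must be short. The margins in Lemma \ref{lem:lp}(c) then leave room for the forward move.

\subsection{LCB and UCB}

Let $n_i(t)$ count the plays of arm $i$ in the first $t$ periods. After $n\ge1$ plays of an arm, the confidence interval for each of its $d+1$ means is the sample mean plus or minus $\sqrt{2\log T/n}$, intersected with $[0,1]$. The lower and upper confidence bounds (LCB and UCB) are collected in $\bm\mu^L,\bm C^L$ and $\bm\mu^U,\bm C^U$. The time row may instead be set to its known value $b$; our proofs cover both conventions.

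The intervals of the arm played in period $t\le\tau$ have length at most
\[
\omega_t\coloneqq\min\Big\{1,\sqrt{8\log T/n_{i_t}(t-1)}\Big\}.
\]
Set $\omega_t=0$ for the first play of an arm and for $t>\tau$. Let $K\coloneqq8m\log T$, and let $\G$ be the event that every interval ever computed contains its mean.

\begin{lemma}\label{lem:conf}
We have $\prob(\G)\ge1-4md/T^3$. On every sample path and for every integer $L\ge1$, any $L$ of the $\omega_t$ sum to at most $2\sqrt{KL}$, and
\[
\sum_{t\le T-L}\frac{\omega_t}{T-t}\le4\sqrt{K/L}.
\]
\end{lemma}

The last bound holds even if an arm is neglected until late in the horizon. This is why we need no lower bound on play counts.

\section{Two-Phase Algorithm}

Algorithm \ref{alg} is Algorithm 1 of \citet{lsy}. Its first phase uses the pessimistic value
\[
v^L\coloneqq\max\{(\bm\mu^L)^\top\bm x:\bm x\ge\bm0,\ \bm C^U\bm x\le b\one\}
\]
and, with $P^U\coloneqq\{\bm x\ge\bm0:\bm C^L\bm x\le b\one\}$, the optimistic values
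\[
v_i^U\coloneqq\sup_{\bm x\in P^U,\ x_i=0}(\bm\mu^U)^\top\bm x,\qquad
\tilde v_j^U\coloneqq\sup_{\bm x\in P^U}\big\{(\bm\mu^U)^\top\bm x+(\bm C^U\bm x)_j-b\big\}.
\]
These are their $\mathrm{OPT}^L_{\mathrm{LP}}$, $\mathrm{OPT}_i^U$ and $\mathrm{OPT}_j^U$ divided by $T$, with the last one written in primal form.

\begin{algorithm}[ht]
\caption{The two-phase algorithm of \citet{lsy}}\label{alg}
\begin{algorithmic}[1]
\State Set $\hat\I^*=\hat\J'=\emptyset$
\While{$|\hat\I^*|+|\hat\J'|<d$}\Comment{Phase I}
\State Play every arm once and update the confidence bounds
\State Add to $\hat\I^*$ every $i$ with $v_i^U<v^L$, and to $\hat\J'$ every $j$ with $\tilde v_j^U<v^L$
\EndWhile
\For{each remaining period $t$, until the process stops}\Comment{Phase II}
\State Let $\tilde{\bm x}$ maximize $(\bm\mu^U)^\top\bm x$ over $\bm x\ge\bm0$ supported on $\hat\I^*$ with $\bm C^L\bm x\le\bm B^{(t-1)}$
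\State Play an arm drawn from $\gamma_t\tilde{\bm x}$, where $\gamma_t=1/\one^\top\tilde{\bm x}$, and update the confidence bounds
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

Let $t_1$ be the last period of Phase I, or $\tau$ if that is earlier. We will apply Proposition \ref{prop:generic} with
\begin{equation}\label{eq:rho}
\rho\coloneqq\min\big\{\tau,\max\{t_1,T-L\}\big\},\qquad L\coloneqq\Big\lceil\frac{10^4K}{b^3\delta^4}\Big\rceil.
\end{equation}
Then $t_1\le\rho\le\tau$ and $\tau-\rho\le L$. We do not assume $L\le T$. The constants in our $O(\cdot)$ bounds are absolute.

\subsection{Analysis of Phase I}

\begin{proposition}\label{prop:one}
As long as all intervals computed so far contain their means, Phase I uses at most $65K/(b\delta)^2$ periods, and it can only finish with $\hat\I^*=\I^*$. In particular, $t_1/b\le\delta^2L/100$ on $\G$.
\end{proposition}

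The reason is that intervals of length $\omega$ change each LP value by $O(\omega/b)$.

\subsection{Analysis of Phase II}

Call a period $t\in(t_1,\tau]$ \emph{clean} if all intervals computed before it contain their means. This is determined by the first $t-1$ periods. Write $w_t\coloneqq\E_{t-1}\omega_t$. The next lemma is all that we use about the estimated LP.

\begin{lemma}\label{lem:step}
In a clean period $t$, the number $\gamma_t>0$ is well defined, and
\begin{align}
\E_{t-1}\bm C_t&\le\gamma_t\bm B^{(t-1)}+w_t\one,\label{eq:feas}\\
\E_{t-1}\bm y^\top\bm C_t=\E_{t-1}r_t&\ge\gamma_tV(\bm B^{(t-1)})-w_t.\label{eq:opt}
\end{align}
\end{lemma}

Suppose the imbalance is small, so that $V(\bm B^{(t-1)})=\bm y^\top\bm B^{(t-1)}$. Up to estimation error, no resource then shrinks by more than the fraction $\gamma_t$, while the total dual value shrinks by at least that fraction. Hence the imbalance contracts at least as fast as the remaining time, and it stays small.

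\begin{proposition}\label{prop:bulk}
With probability at least $1-5md/T^3$, the event $\G$ holds and $z(\bm B^{(\rho)})\le\delta^2L/2$.
\end{proposition}

After time $\rho$ we use only $V\ge vM$. Lemma \ref{lem:step} then says, roughly, that each unit of the scarcest resource earns at least $v/b$. The scarcest resource can change over time, so the proof follows a smoothed minimum.

\begin{proposition}\label{prop:end}
We have
\[
\E\Big[vM(\bm B^{(\rho)})-\sum_{\rho<t\le\tau}r_t\Big]=O\left(\frac{\sqrt{(m+d)L\log T}}{b}+\frac{md}{bT^2}\right).
\]
\end{proposition}

\subsection{Regret Upper Bound for Algorithm \ref{alg}}

\begin{proposition}[Main result]\label{prop:main}
Under Assumptions \ref{ass:b} and \ref{ass:lp}, for every $T\ge2$, Algorithm \ref{alg} satisfies
\[
\Reg=O\left(\frac{(m+d)\log T}{b^3\delta^2}\right).
\]
In particular, it satisfies \eqref{eq:lsy}, even with the second term deleted.
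\end{proposition}

\citet{lsy} analyze Phase II for horizons above an instance-dependent threshold. They first assume accurate initial estimates and that all constraints bind. Under these assumptions they identify $\tilde{\bm x}$ by perturbing $\bm C^{-1}$, show that each optimal arm is played at a linear rate, and bound the drift of each resource in both directions. Two further arguments remove the assumptions. Here, Lemma \ref{lem:step} holds for intervals of any length, which removes the matrix perturbation and the warm start. Lemma \ref{lem:conf} replaces the play-count estimates, and $z$ covers binding and non-binding constraints together. The one added step is Proposition \ref{prop:end}. We neither use nor reprove their intermediate horizon-free bound on leftover resources.

The closest alternative proof that we know is that of \citet{kk}, which applies to BwK through a reduction. It concerns a different algorithm, with an extra exploration phase and explicit steering of each resource, and it relies on a least singular value. The second term of \eqref{eq:lsy} also remains in the bound of \citet{su}. \citet{lsy} suggested that $\chi$ and $\sigma$ might be replaced by better parameters. Proposition \ref{prop:main} shows that they can be dropped.

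\section{Conclusion}

The logarithmic regret of the two-phase algorithm follows from feasibility, optimism and one geometric property of the true LP. The factor $b^{-3}$ comes from the uniform exploration in Phase I, and we do not claim that the dependence on $b$ or $\delta$ is optimal. The equality in \eqref{eq:opt} uses that only optimal arms are played, so our argument does not settle the conjecture of \citet{lsy} about their one-phase algorithm.

\appendix

\section{Proofs for Section \ref{sec:pd}}

The appendices use two textbook inequalities \citep[Appendix A]{cbl}. \emph{Hoeffding's lemma}: if $X\in[0,1]$, then $\log\E e^{\lambda X}\le\lambda\E X+\lambda^2/8$. \emph{Azuma--Hoeffding}: if each martingale difference $\xi_k$ lies, given the past, in an interval of deterministic length $\ell_k$, then $\prob(\sum_k\xi_k\ge x)\le\exp(-2x^2/\sum_k\ell_k^2)$ for $x>0$.

\subsection{Proof of Lemma \ref{lem:lp}}

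(a) If time were slack, we could add some of the null arm to $\bm x^*$. If $x_m^*>0$, we could delete it. If $\bm C_{\J^*,\I^*}$ had a nonzero kernel vector, we could move along it from $\bm x^*$ in both directions within $P$. Each case contradicts uniqueness. Uniqueness also gives $v_i<v$ for $i\in\I^*$ and $\tilde v_j<v$ for $j\in\J'$, so $\delta>0$. As $\I^*\ne\emptyset$ and $v_i\ge0$, we have $\delta\le v$.

(b) If $x_i=0$, then $\bm\mu^\top\bm x\le v_i$. If $(\bm C\bm x)_j=b$, then $\bm\mu^\top\bm x\le\tilde v_j$. For $i\in\I^*$ and $j\in\J'$, both values are at most $v-\delta$.

(c) Deleting arm $i$ from $\bm x^*$ gives $v-x_i^*\le v_i\le v-\delta$. Evaluating the objective of $\tilde v_j$ at $\bm x^*$ gives $v+(\bm C\bm x^*)_j-b\le\tilde v_j\le v-\delta$. \qed

\subsection{Proof of Proposition \ref{prop:generic}}

By \eqref{eq:dual}, $Tv=\bm y^\top\bm B=\sum_{t\le\rho}\bm y^\top\bm C_t+\bm y^\top\bm B^{(\rho)}$. Hence
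\[
Tv-\sum_{t\le\tau}r_t=\sum_{t\le\rho}(\bm y^\top\bm C_t-r_t)+z(\bm B^{(\rho)})+vM(\bm B^{(\rho)})-\sum_{\rho<t\le\tau}r_t.
\]
Given the past and $i_t=i$, the term $\bm y^\top\bm C_t-r_t$ has mean $\bm y^\top\bm c_i-\mu_i$. This is zero for $i\in\I^*$ and at most $1/b$ otherwise. Take expectations and use $\mathrm{OPT}\le Tv$. \qed

\subsection{Proof of Proposition \ref{prop:reflect}}

Write $M=M(\bm a)$ and $z=z(\bm a)$. By Lemma \ref{lem:lp}(a), there is a vector $\bm g$ supported on $\I^*$ with
\[
(\bm C\bm g)_j=a_j-Mb\ge0\qquad(j\in\J^*).
\]
By \eqref{eq:dual}, $\bm\mu^\top\bm g=\bm y^\top\bm C\bm g=z$. The time row gives $\one^\top\bm g=s-M$.

\emph{Moving backward.} Let $\alpha$ be the largest number in $[0,2/(\delta s)]$ for which $\bm x'=\bm x^*-\alpha\bm g$ lies in $P$. Suppose $\alpha<2/(\delta s)$. Then $\bm\mu^\top\bm x'=v-\alpha z>v-\delta$. By Lemma \ref{lem:lp}(b), the coordinates of $\bm x'$ in $\I^*$ are positive and its constraints in $\J'$ are slack. Increasing $\alpha$ keeps the other coordinates zero and cannot violate a constraint in $\J^*$. This contradicts maximality, so $\bm g=\frac{\delta s}2(\bm x^*-\bm x')$. On $P$, each of $\one^\top\bm x$, $x_i$ and $(\bm C\bm x)_j$ lies in $[0,1]$. Therefore
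\[
|\one^\top\bm g|,\ |g_i|,\ |(\bm C\bm g)_j|\ \le\ \delta s/2\qquad\text{for all }i,j.
\]
In particular, $M=s-\one^\top\bm g\ge s/2$.

\emph{Moving forward.} Let $\bm x=M\bm x^*+\bm g$. Then $(\bm C\bm x)_j=a_j$ for $j\in\J^*$, and Lemma \ref{lem:lp}(c) gives
\[
x_i\ge M\delta-\delta s/2\ge0\quad(i\in\I^*),\qquad
(\bm C\bm x)_j\le M(b-\delta)+\delta s/2\le a_j\quad(j\in\J').
\]
So $V(\bm a)\ge\bm\mu^\top\bm x=Mv+z=\bm y^\top\bm a$. \qed

\subsection{Proof of Lemma \ref{lem:conf}}

By Azuma--Hoeffding, the interval built from the first $n$ samples of a given mean fails with probability at most $2T^{-4}$. Take a union bound over the $m(d+1)$ means and $n\le T$.

Each value of $n_{i_t}(t-1)$ occurs at most once per arm. So the $\ell$-th smallest positive value is at least $\ell/m$, and the $\ell$-th largest $\omega_t$ is at most $\sqrt{K/\ell}$. Summing over $\ell\le L$ gives $2\sqrt{KL}$. By the rearrangement inequality,
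\[
\sum_{t\le T-L}\frac{\omega_t}{T-t}\le\sum_{\ell\ge1}\frac{\sqrt{K/\ell}}{L+\ell-1}\le\frac{2\sqrt{KL}}L+\sum_{\ell>L}\frac{\sqrt K}{\ell^{3/2}}\le4\sqrt{K/L},
\]
which is the last claim. \qed

\section{Analysis of Phase I of Algorithm \ref{alg}}

\subsection{Proof of Proposition \ref{prop:one}}

When the intervals contain their means, $v^L\le v$ and $\bm x^*\in P^U$. Evaluating at $\bm x^*$ shows that $v_i^U\ge v$ for $i\notin\I^*$ and $\tilde v_j^U\ge v$ for $j\in\J^*$. Thus $\hat\I^*\subseteq\I^*$ and $\hat\J'\subseteq\J'$. Since $|\I^*|+|\J'|=d$, the phase finishes exactly when both inclusions are equalities.

Suppose each arm has been played $n=\lfloor512\log T/(b\delta)^2\rfloor+1$ times. The intervals then have length at most $b\theta$ for some $\theta<\delta/8$. Since $\bm C^U\bm x^*\le(1+\theta)b\one$, the point $(1-\theta)\bm x^*$ is feasible for the pessimistic LP. Hence $v^L\ge(1-\theta)(v-\theta)\ge v-2\theta$.

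Any $\bm x\in P^U$ satisfies $\bm C\bm x\le(1+\theta\one^\top\bm x)b\one$. The time row gives $\one^\top\bm x\le1/(1-\theta)\le2$, and substituting this shows that $\bm x'=(1-\theta)\bm x\in P$. If $\bm q$ is $\bm\mu$ or a row of $\bm C$, and $\bm q^U$ is its UCB, then
\[
(\bm q^U)^\top\bm x=(\bm q^U)^\top\bm x'+\theta(\bm q^U)^\top\bm x\le\bm q^\top\bm x'+3\theta.
\]
So $v_i^U\le v_i+3\theta$ and $\tilde v_j^U\le\tilde v_j+6\theta$. For $i\in\I^*$ and $j\in\J'$, both are at most $v-\delta+6\theta<v^L$. The phase therefore finishes within $mn\le65K/(b\delta)^2$ periods. The bound on $t_1/b$ follows from \eqref{eq:rho}. \qed

\section{Analysis of Phase II of Algorithm \ref{alg}}

\subsection{Proof of Lemma \ref{lem:step}}

By Proposition \ref{prop:one}, $\hat\I^*=\I^*$. The LP in Phase II is bounded because the time row of $\bm C^L$ is positive. This is clear if that row is set to $b$. If it is estimated, its entries are $(b-\sqrt{2\log T/n_i})^+$, which are equal after each pass of Phase I and never decrease. While they are zero, the null arm makes $v_i^U=\infty$ for all $i\in\I^*$, so Phase I cannot finish.

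As $\bm C^L\le\bm C$ and $\bm\mu^U\ge\bm\mu$, we have $(\bm\mu^U)^\top\tilde{\bm x}\ge V(\bm B^{(t-1)})>0$, so $\tilde{\bm x}\ne\bm0$. The distribution $\bm p=\gamma_t\tilde{\bm x}$ satisfies
\[
\bm C\bm p\le\bm C^L\bm p+w_t\one\le\gamma_t\bm B^{(t-1)}+w_t\one,\qquad
\bm\mu^\top\bm p\ge(\bm\mu^U)^\top\bm p-w_t\ge\gamma_tV(\bm B^{(t-1)})-w_t.
\]
Finally, $\bm y^\top\bm C\bm p=\bm\mu^\top\bm p$ by \eqref{eq:dual}. \qed

\subsection{Proof of Proposition \ref{prop:bulk}}

Let $h_j(t)=\bm y^\top\bm B^{(t)}-vB_j^{(t)}/b$, so that $z(\bm B^{(t)})=\max_jh_j(t)$. Each $h_j$ starts at $0$ and changes by at most $1/b$ per period. We show that, with the stated probability,
\begin{equation}\label{eq:inv}
z(\bm B^{(t)})\le\delta^2(T-t)/2
\end{equation}
for all $t$ with $t_1\le t\le\min\{\tau,T-L\}$.

\emph{Noise.} For $k\le\tau$, let
\[
X_{j,k}=h_j(k)-h_j(k-1)-3\omega_k/b\in[-4/b,1/b],\qquad\xi_{j,k}=X_{j,k}-\E_{k-1}X_{j,k},
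\]
and let $\xi_{j,k}=0$ for $k>\tau$. Let $\mathcal A$ be the event that
\[
\sum_{u<k\le t}\frac{\xi_{j,k}}{T-k}\le\frac{\delta^2}4\qquad\text{for all $j$ and all }0\le u<t\le T-L.
\]
Since $\sum_{s\ge L}s^{-2}\le2/L$, Azuma--Hoeffding shows that each of these inequalities fails with probability at most $\exp(-b^2\delta^4L/400)\le T^{-5}$. So $\prob(\G\cap\mathcal A)\ge1-5md/T^3$. We work on this event, where every period in $(t_1,\tau]$ is clean.

\emph{Drift.} Let $t_1<k\le\min\{\tau,T-L\}$. Suppose that \eqref{eq:inv} holds at time $k-1$ and that $h=h_j(k-1)$ is positive. With $s=T-k+1$, we then have $0<h\le s$. Proposition \ref{prop:reflect} gives $V(\bm B^{(k-1)})=\bm y^\top\bm B^{(k-1)}$, and the time row of \eqref{eq:feas} gives $\gamma_k\ge(1-w_k/b)/s$. By \eqref{eq:feas} and \eqref{eq:opt},
\[
\E_{k-1}[h_j(k)-h]=\E_{k-1}\Big[\frac vbC_{j,k}-\bm y^\top\bm C_k\Big]\le-\gamma_kh+\frac{2w_k}b\le-\frac hs+\frac{3w_k}b.
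\]
That is, $\E_{k-1}X_{j,k}\le-h/s$. Hence $h_j(k)\le(1-1/s)h+3\omega_k/b+\xi_{j,k}$, or
\begin{equation}\label{eq:ratio}
\frac{h_j(k)}{T-k}\le\frac{h_j(k-1)}{T-k+1}+\frac{3\omega_k/b+\xi_{j,k}}{T-k}.
\end{equation}

\emph{Induction.} Let $t_1\le t\le\min\{\tau,T-L\}$, and assume \eqref{eq:inv} at all times in $[t_1,t)$. Fix $j$ with $h_j(t)>0$. Let $u\ge t_1$ be the earliest time such that $h_j$ is positive throughout $[u,t]$. Either $u=t_1$, or $h_j(u-1)\le0$ and so $h_j(u)\le1/b$. In both cases $h_j(u)\le\delta^2L/100$, by Proposition \ref{prop:one} and \eqref{eq:rho}. Sum \eqref{eq:ratio} over $u<k\le t$ and apply Lemma \ref{lem:conf}:
\[
\frac{h_j(t)}{T-t}\le\frac{\delta^2}{100}+\frac{12}b\sqrt{\frac KL}+\frac{\delta^2}4\le(0.01+0.12+0.25)\,\delta^2<\frac{\delta^2}2.
\]
This proves \eqref{eq:inv} at time $t$.

If $\rho=t_1$, then $z(\bm B^{(\rho)})\le t_1/b\le\delta^2L/100$. Otherwise $\rho=\min\{\tau,T-L\}$, and \eqref{eq:inv} holds at $\rho$. Proposition \ref{prop:reflect} then gives $\min_jB_j^{(\rho)}\ge bL/2\ge1$, so $\rho\ne\tau$. Thus $\rho=T-L$, and \eqref{eq:inv} is the required bound. \qed

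\subsection{Proof of Proposition \ref{prop:end}}

Let $\lambda=\sqrt{d\log T/L}$ and $\kappa=d/\lambda\ge1$. For a vector $\bm a$, define
\[
\Psi(\bm a)=-\frac1\lambda\log\sum_je^{-\lambda a_j},\qquad\pi_j=e^{\lambda(\Psi(\bm a)-a_j)}.
\]
Then $\bm\pi$ is a probability vector, and its entropy $\lambda(\bm\pi^\top\bm a-\Psi(\bm a))$ is at most $\log d$. Hence
\begin{equation}\label{eq:soft}
\Psi(\bm a)\le bM(\bm a)\le\bm\pi^\top\bm a\le\Psi(\bm a)+\kappa.
\end{equation}
For $\bm c\in[0,1]^d$, Hoeffding's lemma gives
\[
\Psi(\bm a)-\Psi(\bm a-\bm c)=\frac1\lambda\log\sum_j\pi_je^{\lambda c_j}\le\bm\pi^\top\bm c+\lambda.
\]
To absorb the error $\kappa$ in \eqref{eq:soft}, we use the potential
\[
\Phi_t=f\big(\Psi(\bm B^{(t)})\big),\qquad f(x)=x^+-\kappa\log(1+x^+/\kappa).
\]
The function $f$ is convex, $0\le f'\le1$, and $f'(x)(x+\kappa)=x^+$.

Let $\rho<t\le\tau$ and $\bm a=\bm B^{(t-1)}$. By convexity,
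\[
\Phi_{t-1}-\Phi_t\le f'(\Psi(\bm a))\,\bm\pi^\top\bm C_t+\lambda.
\]
By \eqref{eq:soft}, $f'(\Psi(\bm a))\,\bm\pi^\top\bm a\le\Psi(\bm a)^+\le bM(\bm a)$. If $t$ is clean, \eqref{eq:feas} therefore gives $\E_{t-1}[\Phi_{t-1}-\Phi_t]\le\gamma_tbM(\bm a)+w_t+\lambda$. Also, \eqref{eq:opt} gives $\E_{t-1}r_t\ge\gamma_tvM(\bm a)-w_t$. Together,
\[
\E_{t-1}\Big[\frac vb(\Phi_{t-1}-\Phi_t)-r_t\Big]\le\frac{2w_t+\lambda}b.
\]
If $t$ is not clean, then $\G$ fails and the left side is at most $(1+\lambda)/b$. There are at most $L$ periods in $(\rho,\tau]$, so summing and using Lemma \ref{lem:conf} yields
\[
\E\Big[\frac vb(\Phi_\rho-\Phi_\tau)-\sum_{\rho<t\le\tau}r_t\Big]\le\frac1b\Big(4\sqrt{KL}+\lambda L+\frac{4md}{T^2}\Big).
\]
By \eqref{eq:soft}, $\Phi_\tau\le1$ and $\Phi_\rho\ge bM(\bm B^{(\rho)})-\kappa-\kappa\log(1+T)$. The result follows because $\lambda L=\kappa\log T=\sqrt{dL\log T}$. \qed

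\section{Proof of Proposition \ref{prop:main}}

The regret is at most $T$, so we may assume $T>m$, and then $md/T^2\le d$. Apply Proposition \ref{prop:generic} with the stopping time \eqref{eq:rho}. The quantity
\[
\frac1b\big|\{t\le\rho:i_t\notin\I^*\}\big|+z(\bm B^{(\rho)})
\]
never exceeds $2T/b$. By Propositions \ref{prop:one} and \ref{prop:bulk}, it is at most $t_1/b+\delta^2L/2\le\delta^2L$ with probability at least $1-5md/T^3$. Adding Proposition \ref{prop:end} and using $L=O\big(m\log T/(b^3\delta^4)\big)$, we obtain
\[
\Reg\le\delta^2L+O\left(\frac{\sqrt{(m+d)L\log T}}b+\frac db\right)=O\left(\frac{(m+d)\log T}{b^3\delta^2}\right).
\]
Since $m+d\le2md$ and $b^{-2}\le(2+1/b)^2$, this is within an absolute constant of, or smaller than, the first term of \eqref{eq:lsy}. \qed

\end{document}
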